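\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gd}{gd}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\title{Sample size thresholds for estimating the differential entropy of a Gaussian graphical model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best affine equivariant estimator of the entropy of a $p$-variate normal distribution has constant risk, but it needs $n\ge p$ degrees of freedom. We ask how many are needed for bounded risk when the distribution obeys the conditional independences of a known graph $G$. For a general class of convex location-invariant losses, the answer is a bounded-distortion version $\tau(G)$ of the Gram dimension of $G$. If $n\ge\tau(G)$, the maximum likelihood estimator has bounded risk. If $n<\tau(G)$, every interval of fixed length has confidence coefficient zero. The threshold is monotone under graph minors and is at most $\sqrt{2d}$ for a model with $d$ covariance parameters. It equals $k$ on a triangular lattice of side $k\ge3$, where the maximum likelihood estimator already exists for $n=4$. Under the linex loss with parameter $a$, $2a$ an integer, a risk-unbiased estimator exists if and only if $\min(n,n+2a)$ is at least the Gram dimension itself, and the best one then has bounded risk. Likewise, the generalized variance has an unbiased estimator exactly when $n$ is at least the Gram dimension.
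\end{abstract}

\section{Introduction}
The differential entropy of a random vector with density $f$ is the expectation of $-\ln f$. For a normal vector in $\R^p$ with covariance matrix $\Sigma$ it equals
\[
\frac p2\,[1+\ln(2\pi)]+\frac12\ln|\Sigma| ,
\]
so the quantity to be estimated is $\theta=\ln|\Sigma|$. Ahmed and Gokhale \cite{AG} found its best unbiased estimator. Under squared error loss this is also the best affine equivariant estimator (BAEE), and Misra, Singh and Demchuk \cite{MSD} improved on it with the help of the sample mean. Shorrock and Zidek \cite{SZ} had obtained such an improvement for the generalized variance $|\Sigma|$. Cai, Liang and Zhou \cite{CLZ} gave risk bounds for growing $p$. Recently Mondal and Patra \cite{MP} studied the BAEE and its improvements under a general convex loss and under the linex loss, allowing also a matrix of unknown means. The BAEE has the same risk at every $\Sigma$, however badly conditioned. However, it requires at least $p$ degrees of freedom.

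It is natural to ask what replaces $p$ when many conditional independences are known, as in Dempster's covariance selection model \cite{De} on a graph $G$. The sample size that has been studied for these models is the maximum likelihood threshold, from which the maximum likelihood estimator (MLE) exists almost surely. Buhl \cite{Bu} placed it between the clique number and $\tw(G)+1$, where $\tw$ denotes treewidth. Uhler \cite{Uh} gave an algebraic upper bound. Gross and Sullivant \cite{GS} showed that it is at most $4$ for planar graphs, and further results appear in \cite{BS,BD}. These results concern existence and do not bound the risk. For decomposable graphs the error of the MLE of $\theta$ is a pivot (see the distribution theory in \cite{La}), so adding edges gives bounded risk with $\tw(G)+1$ degrees of freedom. Kelner, Koehler, Meka and Rohatgi \cite{KK} used large treewidth and grid minors to construct ill-conditioned graphical models on which preconditioned Lasso fails. We know of no earlier work on the smallest sample size for which entropy can be estimated with bounded risk.

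Let $G$ be a graph on $\{1,\dots,p\}$. Let $\cL_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. Its dimension $d$ is $p$ plus the number of edges. We assume that $\Sigma$ belongs to
\[
\Theta_G=\{\Sigma\succ0:\ \Sigma^{-1}\in\cL_G\}
\]
and observe the independent matrices
\begin{equation}
X\sim N_{p\times q}(\mu,\Sigma\otimes I_q),\qquad S=YY^\top\sim W_p(n,\Sigma).
\end{equation}
Here $\mu$ is unrestricted and $Y$ has $n\ge1$ independent $N_p(0,\Sigma)$ columns. A sample of size $m$ gives $q=1$, $n=m-1$ if the mean is unknown, and $q=0$, $n=m$ if it is known. An estimator $\delta(X,S)$ has \emph{bounded risk} if $\sup EL(\delta-\theta)<\infty$, the supremum being over all $\mu$ and all $\Sigma\in\Theta_G$. We use two conditions on the loss.
\begin{itemize}
\item[(A1)] $L$ is convex, $L(0)=0$, and $L(t)>0$ for $t\neq0$.
\item[(A2)] As $t\to\infty$, $L(t)=O(e^{Ct})$ for some $C$, and $L(-t)=O(e^{\varepsilon t})$ for every $\varepsilon>0$.
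\end{itemize}
They hold for $L_1(t)=t^2$ and for the linex loss $L_2(t)=e^{at}-at-1$ with $a>0$. Negative $a$ is treated separately.

Two graph parameters describe the answer. The \emph{Gram dimension} $\gd(G)$ of Laurent and Varvitsiotis \cite{LV} is the least $n$ such that every $W\succeq0$ agrees, on the diagonal and on the edges of $G$, with $YY^\top$ for some $Y\in\R^{p\times n}$. We relax this requirement. For a linear space $\cL$ of symmetric matrices containing a positive definite one, let $\tau(\cL)$ be the least $n$ for which there is a constant $D$ such that every $W\succeq0$ admits $Y\in\R^{p\times n}$ with
\begin{equation}\label{tau}
\tr(KW)\le\tr(Y^\top KY)\le D\tr(KW)\qquad\text{for all }K\in\cL,\ K\succeq0 .
\end{equation}
Write $\tau(G)=\tau(\cL_G)$. Requiring $D=1$ gives back $\gd(G)$.

Section \ref{s2} bounds the error of the MLE. Section \ref{s3} proves that bounded risk is attainable exactly when $n\ge\tau(G)$. Section \ref{s4} evaluates $\tau(G)$ and shows that it can be far above the maximum likelihood threshold and far below the treewidth. Section \ref{s5} treats the linex loss and shows that $\gd(G)$ decides whether the BAEE has a risk-unbiased counterpart. Section \ref{s6} lists what remains open. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c,C$ are positive constants, free of $\mu$ and $\Sigma$, that may change from line to line.

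\section{Maximum likelihood estimator}\label{s2}
We first standardize the model. For $\Sigma\in\Theta_G$, the matrix $Z=\Sigma^{-1/2}Y$ is standard normal, and the space $\Sigma^{1/2}\cL_G\Sigma^{1/2}$ contains $I$. Let $\cB_0$ be the set of all orthonormal bases $b=(B_1,\dots,B_d)$ of all these spaces, and let $\cB$ be its closure. Then $\cB$ is compact, and it is semialgebraic by the Tarski--Seidenberg theorem. (We use standard facts on semialgebraic sets from \cite{BCR}.) For every $b\in\cB$, the span $\cL_b$ of $b$ contains $I$. Put
\[
\lambda(b,Z)=\min\{\tr(Z^\top HZ):\ H\in\cL_b,\ H\succeq0,\ \tr H=1\}.
\]
This function is semialgebraic. It is lower semicontinuous because minimizers lie in a compact set. Also, $\sqrt\lambda=\min_H\|H^{1/2}Z\|$ is $1$-Lipschitz in $Z$.

Let $\hat K$ maximize $n\ln|K|-\tr(KS)$ over positive definite $K\in\cL_G$, and put $\hat\theta=-\ln|\hat K|$. Put $\hat\theta=0$ if there is no maximizer. This is the MLE based on $S$; including $X$ in the likelihood only shifts it by a constant.

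\begin{lemma}\label{mle}
Let $b\in\cB_0$ correspond to $\Sigma$, and suppose that $\lambda=\lambda(b,Z)>0$. Then $\hat K$ exists, the matrix $\hat H=\Sigma^{1/2}\hat K\Sigma^{1/2}$ satisfies $\tr\hat H\le np/\lambda$, and
\begin{equation}\label{err}
p\ln\frac{\lambda}{n}\le\hat\theta-\theta\le p\ln\frac{\|Z\|^2}{np}.
\end{equation}
\end{lemma}
\begin{pf}
We must maximize $n\ln|H|-\tr(Z^\top HZ)$ over positive definite $H\in\cL_b$. This function is strictly concave and is at most $n\ln|H|-\lambda\tr H$, so it has a unique maximizer $\hat H$. Differentiating in the directions $\hat H$ and $I$ gives
\[
np=\tr(Z^\top\hat HZ)\ge\lambda\tr\hat H,\qquad n\tr\hat H^{-1}=\|Z\|^2 .
\]
Since $\hat\theta-\theta=-\ln|\hat H|$, the arithmetic--geometric mean inequality gives \eqref{err}.
\end{pf}

The next lemma turns almost sure positivity into a uniform tail bound.

\begin{lemma}\label{small}
Let $f:\cB\times\R^N\to[0,\infty)$ be semialgebraic, lower semicontinuous, and positively homogeneous of positive degree in its second argument. Suppose that $f(b,\cdot)>0$ almost everywhere for each $b\in\cB$. Then, for standard normal $Z$,
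\[
\sup_{b\in\cB}P\{f(b,Z)\le\varepsilon\}\le C\varepsilon^c\qquad(\varepsilon>0).
\]
\end{lemma}
\begin{pf}
Let $A_{b,\varepsilon}=\{z:\|z\|\le1,\ f(b,z)\le\varepsilon\}$, and let $r(\varepsilon)$ be the supremum of the radii of balls contained in $A_{b,\varepsilon}$ for some $b$. Then $r(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise, compactness and lower semicontinuity would give a $b\in\cB$ such that $f(b,\cdot)$ vanishes on a ball. The function $r$ is semialgebraic, and therefore $r(\varepsilon)\le C\varepsilon^c$.

The sets $A_{b,\varepsilon}$ are described by sign conditions on one finite list of polynomials in $(b,\varepsilon,z)$. For fixed $(b,\varepsilon)$, take the product of those that do not vanish identically in $z$. It is a nonzero polynomial of bounded degree that vanishes on the boundary of $A_{b,\varepsilon}$. Every point of $A_{b,\varepsilon}$ is thus within $r(\varepsilon)$ of its zero set. By Wongkew's theorem \cite{Wo}, the points of the unit ball within $r\le1$ of the zero set of a nonzero polynomial have volume at most $Cr$, where $C$ depends only on $N$ and the degree. Hence $\vol(A_{b,\varepsilon})\le C\varepsilon^c$. For $R\ge1$, homogeneity gives
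\[
P\{f(b,Z)\le\varepsilon\}\le P(\|Z\|>R)+CR^N\varepsilon^c .
\]
For $\varepsilon\le1$, take $R=\varepsilon^{-c/(2N)}$.
\end{pf}

Consider the following condition, which covers the limit spaces as well as the model itself:
\begin{itemize}
\item[$(\mathrm N_n)$] for every $b\in\cB$, $\lambda(b,\cdot)>0$ almost everywhere on $\R^{p\times n}$.
\end{itemize}

\begin{theorem}\label{upper}
If $(\mathrm N_n)$ holds, then $\hat\theta$ has bounded risk under every loss satisfying (A1) and (A2). Moreover, $n\ge\tau(G)$.
\end{theorem}
\begin{pf}
By Lemma \ref{small}, $\sup_bE\lambda(b,Z)^{-\varepsilon p}<\infty$ for some $\varepsilon>0$. By \eqref{err}, $Ee^{-\varepsilon(\hat\theta-\theta)}$ is bounded on $\Theta_G$, and so is $Ee^{C(\hat\theta-\theta)}$ for every $C>0$. This proves the first claim.

Lemma \ref{small} also gives $\varepsilon,R>0$ such that every $b$ admits a $Z$ with $\lambda(b,Z)\ge\varepsilon$ and $\|Z\|\le R$. For $W\in\Theta_G$, take the corresponding $b$ and $Z$. Then $Y=\varepsilon^{-1/2}W^{1/2}Z$ satisfies \eqref{tau} with $D=R^2/\varepsilon$. Any $W\succ0$ agrees on the diagonal and edges with a member of $\Theta_G$ \cite{De}, and \eqref{tau} involves only these entries. Finally, \eqref{tau} with $K=I$ gives $\|Y\|^2\le D\tr W$, so the property extends to singular $W$ by taking limits.
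\end{pf}

\section{Threshold for bounded risk}\label{s3}
We now show that no estimator succeeds when $(\mathrm N_n)$ fails, whether or not it uses $X$. The first lemma carries an estimator over to a limit space, in the manner of Le Cam's limits of experiments. Write $P_F$ for the law of a $p\times n$ matrix $Y$ with independent $N_p(0,F^{-1})$ columns. For an estimator $\delta$ and $w>0$, put
\[
\beta(\delta,w)=\inf_{\mu,\Sigma}P(|\delta-\theta|\le w).
\]

\begin{lemma}\label{transfer}
Let $b\in\cB$ and $\eta>0$, and let $\mathcal F\subset\cL_b$ be a compact set of positive definite matrices containing $I$. For every estimator $\delta$ there is a randomized estimator $\tilde\delta$ based on $Y$ such that
\begin{enumerate}
\item[(i)] $P_F\{|\tilde\delta+\ln|F||\le w+1\}\ge\beta(\delta,w)-\eta$ for all $F\in\mathcal F$ and $w>0$;
\item[(ii)] $E_IL(\tilde\delta)\le\sup_{\mu,\Sigma}EL(\delta-\theta)$ for every loss $L\ge0$.
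\end{enumerate}
\end{lemma}
\begin{pf}
Take $b_0\in\cB_0$ close to $b$, with $\cL_{b_0}=A\cL_GA$ and $A\succ0$. Let $\tilde F$ be the orthogonal projection of $F$ on $\cL_{b_0}$, so that $\tilde I=I$. If $b_0$ is close enough, then for all $F\in\mathcal F$ we have $\tilde F\succ0$, $|\ln|\tilde F|-\ln|F||\le1$, and the total variation distance between $P_F$ and $P_{\tilde F}$ is at most $\eta$.

The matrices $\Sigma_F=A\tilde F^{-1}A$ lie in $\Theta_G$. Choose $\gamma$ with $\Sigma_F\preceq\gamma I$ for all $F\in\mathcal F$. Let $X_0$ be an independent $p\times q$ matrix with independent $N(0,\gamma)$ entries, and put
\[
\tilde\delta=\delta(X_0,AYY^\top A)-2\ln|A|.
\]
Under $P_{\tilde F}$, the arguments of $\delta$ are distributed as $(X,S)$ with $\Sigma=\Sigma_F$ and with the columns of $\mu$ drawn independently from $N_p(0,\gamma I-\Sigma_F)$. Also $\tilde\delta+\ln|\tilde F|=\delta-\ln|\Sigma_F|$. Both assertions follow.
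\end{pf}

The second lemma supplies priors that send the entropy to $-\infty$ while the law of the data converges.

\begin{lemma}\label{prior}
Suppose that $l\ge1$ and $(\mathrm N_l)$ fails. There are $b\in\cB$ and a random matrix $H$, with values in a compact set of positive semidefinite members of $\cL_b$ of a common rank $r\ge1$, with the following property. Put $F_s=I+s^{-2}H$, and let $Z$ be an independent standard normal $p\times l$ matrix. Then the law of $F_s^{-1/2}Z$ converges in total variation as $s\downarrow0$. Moreover, for a constant $\kappa$,
\begin{equation}\label{logdet}
\bigl|\ln|F_s|+2r\ln s\bigr|\le\kappa\qquad(0<s\le1).
\end{equation}
\end{lemma}
\begin{pf}
Choose $b$ such that the zero set of $\lambda(b,\cdot)$ has positive measure. The semialgebraic set $\{H\in\cL_b:H\succeq0,\ \tr H=1\}$ is a finite union of smooth images $u\mapsto H(u)$ of open cubes, on each of which the rank is constant. On each cube, the orthogonal projection $\Pi(u)$ onto $\ker H(u)$ is smooth in $u$. The images of the maps $\Phi_0(u,Z)=\Pi(u)Z$ cover the zero set of $\lambda(b,\cdot)$, so one image has positive measure. By Sard's theorem, that map is a submersion at some $(u_0,Z_0)$.

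Thus some $pl\times pl$ minor of its Jacobian is nonzero at $(u,Z_0)$ for all $u$ in an open ball $U$ with closure inside the cube. For each such $u$, this minor is a nonzero polynomial in $Z$. Hence $\Phi_0$ is a submersion almost everywhere on $U\times\R^{p\times l}$. Take $H=H(u)$ with $u$ uniform on $U$. The nonzero eigenvalues of $H$ lie in a compact subset of $(0,\infty)$, which gives \eqref{logdet}. Next,
\[
F_s^{-1/2}Z=\Phi_s(u,Z):=\bigl\{\Pi+s(s^2I+H+\Pi)^{-1/2}(I-\Pi)\bigr\}Z,
\]
and the right side is smooth in $(s,u,Z)$, including at $s=0$.

The rest is a standard argument (compare \cite{DLS}). Taking image measures is linear and does not increase total variation. By $L^1$ approximation and a partition of unity, we may therefore replace the density of $(u,Z)$ by a continuous nonnegative weight supported in a small neighbourhood of a regular point of $\Phi_0$. Appending suitable coordinates of $(u,Z)$ makes $\Phi_s$ a diffeomorphism there, for all small $s$. The image densities converge pointwise by the change of variables formula, and hence in $L^1$ by Scheff\'e's lemma. Integrating out the appended coordinates finishes the proof.
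\end{pf}

\begin{theorem}\label{main}
Condition $(\mathrm N_n)$ holds if and only if $n\ge\tau(G)$. Furthermore:
\begin{enumerate}
\item[(i)] If $n\ge\tau(G)$, then $\hat\theta$ has bounded risk under every loss satisfying (A1) and (A2).
\item[(ii)] If $n<\tau(G)$, then $\beta(\delta,w)=0$ for every estimator $\delta$ and every $w$. In particular, no estimator has bounded risk under any loss satisfying (A1).
\end{enumerate}
\end{theorem}
\begin{pf}
Suppose first that $(\mathrm N_n)$ fails, and apply Lemma \ref{prior} with $l=n$. Let $Q_s$ be the law of $F_s^{-1/2}Z$ and $Q_0$ its limit. Given an integer $J$, choose $s_1,\dots,s_J\le1$ so that each $Q_{s_i}$ is within $1/J$ of $Q_0$ and the intervals
\begin{equation}\label{intervals}
I_i=\{t:\ |t-2r\ln s_i|\le\kappa+w+1\}
\end{equation}
are disjoint. Apply Lemma \ref{transfer} to a compact set containing $I$ and all values of $F_{s_1},\dots,F_{s_J}$. By \eqref{logdet},
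\[
\beta(\delta,w)-\eta\le Q_{s_i}(\tilde\delta\in I_i)\le Q_0(\tilde\delta\in I_i)+1/J .
\]
Summing over $i$ gives $\beta(\delta,w)\le\eta+2/J$. Hence $\beta(\delta,w)=0$.

Suppose next that $n\ge\tau(G)$. Given $\Sigma\in\Theta_G$, let $Y_0$ satisfy \eqref{tau} for $W=\Sigma$, and put $Z_0=\Sigma^{-1/2}Y_0$. Then $\lambda(b,Z_0)\ge1$, and the choice $K=\Sigma^{-1}$ gives $\|Z_0\|^2\le Dp$. The event $\|Z-Z_0\|\le1/2$ therefore has probability bounded below uniformly in $\Sigma$. On this event $\lambda(b,Z)\ge1/4$ and $\|Z\|\le\sqrt{Dp}+1$. By \eqref{err}, $\beta(\hat\theta,w)>0$ for some $w$, so $(\mathrm N_n)$ holds by the first paragraph.

Theorem \ref{upper} supplies the converse implication and (i). Assertion (ii) follows from the first paragraph, since (A1) forces $L(t)\to\infty$ as $|t|\to\infty$.
\end{pf}

\section{Evaluation of the threshold}\label{s4}
A minor of $G$ is obtained by deleting vertices, deleting edges and contracting edges. The following lemma covers all three operations.

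\begin{lemma}\label{face}
Let $\cL$ contain a positive definite matrix.
\begin{enumerate}
\item[(i)] If a subspace $\cL_1\subset\cL$ contains a positive definite matrix, then $\tau(\cL_1)\le\tau(\cL)$.
\item[(ii)] If $M\in\cL$, $M\succeq0$, and the columns of $V$ form a basis of $\ker M\ne\{0\}$, then $\tau(V^\top\cL V)\le\tau(\cL)$.
\item[(iii)] The space of all symmetric $r\times r$ matrices has $\tau=r$.
\end{enumerate}
\end{lemma}
\begin{pf}
Part (i) is immediate from \eqref{tau}. For (ii), let $W_0\succeq0$ and choose $Y$ for $W=VW_0V^\top$. Taking $K=M$ in \eqref{tau} gives $MY=0$, so $Y=VY_0$. If $K\in\cL$ and $V^\top KV\succ0$, then $K+tM\succ0$ for large $t$. Inequality \eqref{tau} for $(K+tM,W,Y)$ is the same as \eqref{tau} for $(V^\top KV,W_0,Y_0)$. The semidefinite members of $V^\top\cL V$ are limits of definite ones, so (ii) follows. For (iii), $r$ columns suffice. With fewer columns there is a unit vector $v$ with $v^\top Y=0$, and \eqref{tau} fails for $W=I$, $K=vv^\top$.
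\end{pf}

Van der Holst's parameter $\nu^=(G)$ \cite{Ho,LV} is the largest dimension of $\ker M$ over positive semidefinite $M\in\cL_G$ with the \emph{strong Arnold property}: no nonzero symmetric $N$ orthogonal to $\cL_G$ satisfies $MN=0$. The symmetric solutions of $MN=0$ are the matrices $VN_0V^\top$ with $N_0$ symmetric. The property therefore says that $V^\top\cL_GV$ consists of all symmetric matrices of its size.

\begin{theorem}\label{minor}
If $G'$ is a minor of $G$, then $\tau(G')\le\tau(G)$. Moreover,
\begin{equation}\label{sandwich}
\nu^=(G)\le\tau(G)\le\gd(G)\le\min\{\tw(G)+1,\sqrt{2d}\}.
\end{equation}
For $n\le3$, we have $\tau(G)\le n$ if and only if the complete graph $K_{n+1}$ is not a minor of $G$. We have $\tau(G)\le4$ if and only if neither $K_5$ nor the octahedron $K_{2,2,2}$ is a minor of $G$.
\end{theorem}
\begin{pf}
Edge deletion is covered by Lemma \ref{face}(i). To delete vertex $i$, use part (ii) with $M=e_ie_i^\top$. To contract the edge $ij$, use $M=(e_i-e_j)(e_i-e_j)^\top$, and let $V$ consist of $e_i+e_j$ and the other coordinate vectors.

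The first inequality in \eqref{sandwich} follows from Lemma \ref{face}(ii) and (iii), and the second from the definitions. The bound $\gd(G)\le\tw(G)+1$ is in \cite{LV}. By \cite{Ba}, a system of $d$ linear equations with a positive semidefinite solution has one whose rank $r$ satisfies $r(r+1)/2\le d$. Hence $\gd(G)\le\sqrt{2d}$.

Laurent and Varvitsiotis \cite{LV} proved that the stated excluded minors characterize $\gd(G)\le n$ for $n\le4$. Since $\tau(K_r)=r$, it remains to check the known fact that $\nu^=(K_{2,2,2})\ge5$. Let the non-edges be $14$, $25$, $36$, and take $M=vv^\top$ with $v=e_1+e_2+e_3$. A symmetric $N$ orthogonal to $\cL_G$ is supported on the non-edges, and $Nv=N_{14}e_4+N_{25}e_5+N_{36}e_6$. Thus $MN=0$ forces $N=0$.
\end{pf}

The triangular lattice $T_k$ has vertices $(i,j)$, $1\le i\le j\le k$. Its edges are the sides of the triangles $\{(i,j),(i+1,j),(i,j-1)\}$, $i<j$. The use of these graphs to obtain large kernels with the strong Arnold property, and the resulting link with treewidth, are due to Colin de Verdi\`ere \cite{CV}.

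\begin{theorem}\label{lattice}
For $k\ge3$, $\tau(T_k)=\gd(T_k)=k$. There is an absolute constant $c>0$ such that $\tau(G)\ge c\tw(G)^{1/10}$ for every $G$. Consequently, a fixed sample size allows bounded risk for every graph in a class if and only if the class has bounded treewidth.
\end{theorem}
\begin{pf}
Let $M$ be the matrix of the form $\sum_{i<j}(x_{ij}-x_{i+1,j}-x_{i,j-1})^2$. Its kernel is parametrized by $y_i=x_{ii}$, with $x_{ij}=\sum_{h=i}^j\binom{j-i}{h-i}y_h$. The square $x_{ij}^2$ contains the monomial $y_iy_j$, and its other monomials $y_hy_{h'}$ have $[h,h']\subsetneq[i,j]$. So these squares span all quadratic forms in $y$, and $\tau(T_k)\ge k$ for all $k\ge1$.

For the upper bound we give a tree decomposition with bags of size at most $k$. Call $\{(i,j):j-i=h\}$ row $h$. Write $u_1,\dots,u_{k-1}$ for row $1$ and $w_1,\dots,w_k$ for row $0$. Attach three branches to the bag $\{u_1,\dots,u_{k-1},w_2\}$. The first is the bag $\{u_1,w_1,w_2\}$. The second is the path of bags $\{u_i,\dots,u_{k-1},w_i,w_{i+1}\}$, $2\le i\le k-1$. The third starts from row $1$ and passes from each row $h$ to row $h+1$ by adding $(i,i+h+1)$ and then removing $(i,i+h)$, for $i=1,2,\dots$, and finally removing the last vertex of row $h$. Thus $\tw(T_k)\le k-1$, and \eqref{sandwich} applies.

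Contracting horizontal edges in a brick pattern shows that $T_k$ is a minor of the $k\times2k$ grid. By \cite{CT}, every graph of treewidth at least $Cg^9(\ln g)^C$ has the $g\times g$ grid as a minor, for $g\ge2$ and an absolute $C$. Such a graph has $\tau(G)\ge\lfloor g/2\rfloor$. The remaining claims follow from this, \eqref{sandwich} and Theorem \ref{main}.
\end{pf}

\begin{example}\rm
The lattice $T_{100}$ has $p=5050$ vertices and is planar, so the MLE exists almost surely for $n\ge4$ \cite{GS}. Bounded risk under $L_1$ is attainable if and only if $n\ge100$. For the $g\times g$ grid, $g\ge2$, which has treewidth $g$, the threshold lies between $\lfloor g/2\rfloor$ and $g+1$.
\end{example}

\begin{example}\rm
If every vertex has degree $3$, then $d=5p/2$, and the MLE has bounded risk once $n\ge\sqrt{5p}$. Expanders of degree $3$ have treewidth of order $p$. For them, the estimator obtained from any decomposable supergraph needs $n$ of order $p$.
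\end{example}

\section{Thresholds under linex loss function}\label{s5}
In this section $2a$ is a nonzero integer, unless stated otherwise. For the complete graph, the BAEE under $L_2$ is \cite{MP}
\begin{equation}\label{baee}
\ln|S|-p\ln2-\frac1a\sum_{i=1}^p\ln\frac{\Gamma(\frac{n-i+1}2+a)}{\Gamma(\frac{n-i+1}2)} ,
\end{equation}
provided that $\min(n,n+2a)\ge p$. It has bounded risk. It is also \emph{linex-unbiased}, meaning that $Ee^{a(\delta-\theta)}=1$ for all parameters; this is Lehmann's risk-unbiasedness for $L_2$. We show that $p$ is replaced by $\tau(G)$ for the first property and by $\gd(G)$ for the second.

\begin{theorem}\label{linex}
Under $L_2$, an estimator with bounded risk exists if and only if $\min(n,n+2a)\ge\tau(G)$.
\end{theorem}
\begin{pf}
For $a>0$ this is Theorem \ref{main}. Let $a=-j/2$ with $j\ge1$.

Suppose that $n-j\ge\tau(G)$. Since $S$ is sufficient for $Y$ and $L_2$ is convex, we may use an estimator that depends on $Y$. Split $Y=(Y_1,Y_2)$, where $Y_2$ has $j$ columns, and split $Z$ likewise. Compute $\hat K$, $\hat H$ and $\hat\theta$ from $Y_1$, and define $\delta$ by
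\[
e^{a\delta}=|\hat K|^{j/2}\{1+\tr(Y_2^\top\hat KY_2)\}^{-pj}.
\]
The Lebesgue integral of the right side over $Y_2$ is a finite constant, and the density of $Y_2$ is at most $|\Sigma|^{-j/2}=e^{a\theta}$. Hence $Ee^{a(\delta-\theta)}\le C$. Also
\[
-a(\delta-\theta)\le\tfrac j2(\hat\theta-\theta)+pj\ln(1+\|Z_2\|^2\tr\hat H).
\]
The right side has bounded expectation by $(\mathrm N_{n-j})$ and Lemmas \ref{mle} and \ref{small}. So $\delta$ has bounded risk.

Conversely, suppose that $l=\max(n-j,0)<\tau(G)$ and that $\delta$ has bounded risk. By Markov's inequality, $\beta(\delta,w)\ge3/4$ for some $w$. Take $b$ and $F_s$ from Lemma \ref{prior}; if $l=0$, take any $b$ and $H=I$. Let $Q_s$ be the mixture of the laws $P_{F_s}$, and let $g_s$ be its likelihood ratio against $P_I$ on the first $l$ columns, with $g_s=1$ if $l=0$. The functions $g_s$ converge in $L^1(P_I)$, so there is $C_0$ with $Q_s(g_s>C_0)\le1/4$ for small $s$. Since $F_s\succeq I$, each of the other $n-l\le j$ columns has likelihood ratio at most $|F_s|^{1/2}$ given $H$. By \eqref{logdet},
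\[
dQ_s/dP_I\le Cs^{-jr}g_s .
\]
Choose small $s_1,\dots,s_J$ for which the intervals \eqref{intervals} are disjoint, and apply Lemma \ref{transfer} as before, with $\eta=1/4$. Then
\[
\tfrac14\le Q_{s_i}(\tilde\delta\in I_i,\ g_{s_i}\le C_0)\le CC_0\,s_i^{-jr}P_I(\tilde\delta\in I_i).
\]
On $I_i$ we have $L_2\ge cs_i^{-jr}$. It follows that $E_IL_2(\tilde\delta)\ge cJ$, with $c$ independent of $J$. This contradicts Lemma \ref{transfer}(ii) for large $J$.
\end{pf}

\begin{remark}\rm
For fixed $t$ and a fixed sign of $a$, $L_2(t)$ is nondecreasing in $|a|$. Hence, for any real $a<0$, bounded risk is attainable if $n+2a\ge\tau(G)$ and unattainable if $n+2a\le\tau(G)-1$. At most one value of $n$ is left undecided.
\end{remark}

\subsection{Best linex-unbiased estimator of $\ln|\Sigma|$}
Let $T$ be the orthogonal projection of $S$ on $\cL_G$; it retains the diagonal and edge entries. The pair $(X,T)$ is complete and sufficient. For $l\ge1$, let $\omega_l$ be the image of $(2\pi)^{-pl/2}$ times Lebesgue measure on $\R^{p\times l}$ under the map $Y\mapsto T$. With $K=\Sigma^{-1}$, the law $P_l^T$ of $T$ for $l$ degrees of freedom is given by
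\begin{equation}\label{laplace}
dP^T_l=|K|^{l/2}e^{-\tr(KT)/2}\,d\omega_l,\qquad \int e^{-\tr(KT)/2}\,d\omega_l=|K|^{-l/2}.
\end{equation}
We use the classical method of finding unbiased estimators by inverting Laplace transforms \cite{VN}. The following lemma provides existence and the risk bound.

\begin{lemma}\label{kl}
If $n,n'\ge\gd(G)$, then $P_n^T$ and $P_{n'}^T$ are mutually absolutely continuous, and the Kullback--Leibler divergence $\mathrm{KL}(P_n^T\,\|\,P_{n'}^T)$ is bounded on $\Theta_G$.
\end{lemma}
\begin{pf}
For $b\in\cB$ and $l\in\{n,n'\}$, define $\Psi_l:\R^{p\times l}\to\R^d$ by $\Psi_l(Z)=(\tr(Z^\top B_iZ))_{i\le d}$. If $b$ corresponds to $\Sigma$, then $\Psi_l(Z)$ is the image of $T$ under a linear bijection that does not depend on $l$. It suffices to compare the laws of $\Psi_n$ and $\Psi_{n'}$ at standard normal arguments, uniformly in $b\in\cB$. Note that $\|\Psi_l(Z)\|\le\|Z\|^2$. Also, $\Psi_l(Z)$ determines $\|Z\|$, because $I\in\cL_b$.

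\emph{Surjectivity.} Let $W\succeq0$. For $b\in\cB_0$, the definition of $\gd(G)$ applied to $\Sigma^{1/2}W\Sigma^{1/2}$ gives a $Z$ with $\Psi_l(Z)=(\tr(B_iW))_i$. This $Z$ has $\|Z\|^2=\tr W$, so by compactness such a $Z$ exists for every $b\in\cB$. Thus $\Psi_n$ and $\Psi_{n'}$ have the same range, and this range has nonempty interior. By Sard's theorem, some $d\times d$ minor of the Jacobian of $\Psi_l$ is a nonzero polynomial. (For the space $\cL_G$ itself, a dimension argument of this kind underlies the bound in \cite{Uh}.)

\emph{Upper bound on the density.} Let $\Delta(b,Z)$ be the sum of the absolute values of these minors. When all but $d$ coordinates of $Z$ are fixed, B\'ezout's theorem allows at most $2^d$ nondegenerate solutions of $\Psi_l(Z)=x$. Changing variables in those $d$ coordinates, for each minor in turn, gives $E[\Delta\,1\{\Psi_l\in A\}]\le C\vol(A)$. Lemma \ref{small} applies to $\Delta$, and so
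\[
P(\Psi_l\in A)\le C\varepsilon^c+C\vol(A)/\varepsilon .
\]
In particular, $\Psi_l(Z)$ has a density $f_l$. Take $A=\{f_n>t\}$, which has volume at most $1/t$, and $\varepsilon=t^{-1/2}$. This shows that the positive part of $\ln f_n(\Psi_n(Z))$ has expectation bounded uniformly in $b$.

\emph{Lower bound on the density.} Let $x=\Psi_l(Z_0)$ be a regular value. Let $\Lambda$ be the differential at $Z_0$, with Moore--Penrose inverse $\Lambda^+$ and $d$th singular value $\sigma>0$. We have $\Psi_l(Z_0+v)=x+\Lambda v+\Psi_l(v)$. If $v_1\in\ker\Lambda$ and $\|v_1\|\le\sigma/2$, the map $v_2\mapsto-\Lambda^+\Psi_l(v_1+v_2)$ sends the closed ball of radius $\sigma/2$ in $(\ker\Lambda)^\perp$ into itself. By Brouwer's theorem it has a fixed point, and then $\Psi_l(Z_0+v_1+v_2)=x$. So the projection of the fibre over $x$ on $\ker\Lambda$ contains a ball of radius $\sigma/2$, and the fibre has $(pl-d)$-dimensional measure at least $c\sigma^{pl-d}$. On this fibre $\|Z\|=\|Z_0\|$, and the differential has operator norm at most $2\|Z_0\|$. The coarea formula gives
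\begin{equation}\label{density}
f_l(x)\ge c\,e^{-\|Z_0\|^2/2}\,\|Z_0\|^{-d}\,\sigma^{pl-d}.
\end{equation}
Almost every value is regular, so $f_n$ and $f_{n'}$ are positive almost everywhere on their common range. This proves mutual absolute continuity.

For $Z\in\R^{p\times n}$, let $\rho(b,Z)$ be the maximum of the $d$th singular value of the differential of $\Psi_{n'}$ over the nonempty compact fibre $\{Z_0:\Psi_{n'}(Z_0)=\Psi_n(Z)\}$. The function $\rho$ is semialgebraic and homogeneous of degree one in $Z$. It is lower semicontinuous by the implicit function theorem. It is positive for almost every $Z$, because $\Psi_n(Z)$ has a density and the critical values of $\Psi_{n'}$ form a null set. By \eqref{density}, almost surely,
\[
-\ln f_{n'}(\Psi_n(Z))\le C+\tfrac12\|Z\|^2+d\ln\|Z\|+(pn'-d)\ln\frac1{\rho(b,Z)} .
\]
By Lemma \ref{small}, the positive part of the right side has expectation bounded uniformly in $b$. Adding the two bounds proves the lemma.
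\end{pf}

\begin{theorem}\label{unbiased}
\begin{enumerate}
\item[(i)] A real-valued linex-unbiased estimator of $\theta$ exists if and only if $\min(n,n+2a)\ge\gd(G)$.
\item[(ii)] In that case
\[
\delta_a=\frac1a\ln\frac{d\omega_{n+2a}}{d\omega_n}(T)
\]
has uniformly smallest risk among linex-unbiased estimators. Its risk equals $\mathrm{KL}(P^T_n\,\|\,P^T_{n+2a})$ and is bounded.
\item[(iii)] The generalized variance $|\Sigma|$ has an unbiased estimator, not required to be positive, if and only if $n\ge\gd(G)$.
\end{enumerate}
\end{theorem}
\begin{pf}
Put $n'=n+2a$, and suppose that $\min(n,n')\ge\gd(G)$. By Lemma \ref{kl}, $\delta_a$ is finite almost surely. By \eqref{laplace}, $e^{a(\delta_a-\theta)}=dP^T_{n'}/dP^T_n$. Hence $\delta_a$ is linex-unbiased and has the stated risk, which is bounded by Lemma \ref{kl}. If $\delta$ is also linex-unbiased, completeness gives $E(e^{a\delta}\mid X,T)=e^{a\delta_a}$. The loss is a convex function of $e^{a\delta}$, so Jensen's inequality proves (ii). Taking $a=1$ gives the sufficiency in (iii).

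For necessity, let $U(X,S)$ be unbiased for $|\Sigma|^a$. For fixed $\Sigma$, the family of laws of $X$ is complete, so $EU(x,S)=|\Sigma|^a$ for almost every $x$. Fix an $x$ for which this holds whenever $K=\Sigma^{-1}$ has rational entries. By sufficiency, $g(T)=E\{U(x,S)\mid T\}$ does not depend on $K$, and
\[
\int g(T)e^{-\tr(KT)/2}\,d\omega_n=|K|^{-n'/2}.
\]
The integral converges absolutely for rational $K$. By convexity and continuity, it converges and the identity holds for all positive definite $K\in\cL_G$. Taking $K=tI$ and $t\to\infty$ shows that $n'\ge1$, because the left side tends to zero. Uniqueness of Laplace transforms and \eqref{laplace} now give $g\omega_n=\omega_{n'}$.

The map $Y\mapsto T$ is continuous and proper, so the support $\mathcal R_l$ of $\omega_l$ is its range. These sets increase with $l$ and satisfy $\mathcal R_{l+1}=\mathcal R_l+\mathcal R_1$. If $a>0$, the identity $g\omega_n=\omega_{n'}$ gives $\mathcal R_{n'}\subset\mathcal R_n$, and hence equality. If $a<0$ and $U=e^{a\delta}$, then $g>0$, and again $\mathcal R_{n'}=\mathcal R_n$. With $l=\min(n,n')$ we obtain $\mathcal R_{l+1}=\mathcal R_l$, and by induction $\mathcal R_h=\mathcal R_l$ for all $h\ge l$. Thus $\mathcal R_l$ contains the projection of every positive semidefinite matrix, which means that $l\ge\gd(G)$.
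\end{pf}

\begin{example}\rm
For the complete graph and $l\ge p$, the measure $\omega_l$ has density $|S|^{(l-p-1)/2}/\{2^{lp/2}\Gamma_p(l/2)\}$, so $\delta_a$ is the BAEE \eqref{baee}. For $T_k$ with $k\ge3$, both bounded risk and linex-unbiasedness are attainable exactly when $\min(n,n+2a)\ge k$. This is the condition for an unrestricted normal distribution in dimension $k$, although the lattice has $k(k+1)/2$ variables.
\end{example}

\section{Conclusion}\label{s6}
In a Gaussian graphical model, two parameters take over the role that the dimension plays for the BAEE. The entropy can be estimated with bounded risk exactly when $n\ge\tau(G)$, and the generalized variance can be estimated without bias exactly when $n\ge\gd(G)$. Neither threshold is lowered by using the sample mean or a mean matrix.

The two parameters agree on triangular lattices, on decomposable graphs (where both equal the clique number), and whenever one of them is at most $4$. We have not proved that they always agree. By \eqref{sandwich}, this would follow from $\nu^=(G)=\gd(G)$, an equality left open in \cite{LV}. We also leave open the exact threshold for unbiased estimation of $\theta$ under squared error loss, and explicit values for the risk bounds, which here come from compactness.

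\end{document}
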